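# Convergence rates of routing-path weights in contextual stochastic optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree can supply scenario weights through leaf membership, or through a kernel applied to the number of edges between leaves. These routing-path weights were recently shown to be consistent for contextual sample average approximation. We ask how much faster they can converge than leaf weights. With $d$ features, $n$ scenarios, and conditional expected costs that have a Lipschitz gradient in the features, the leaf weights of one tree cannot improve on the rate $n^{-1/(d+2)}$. We show that the routing weights of one comb-shaped tree attain $n^{-2/(2d+3)}$. We also prove that no axis-aligned tree does better, up to a logarithmic factor, even if it is chosen with full knowledge of the distribution. The gain depends on the order of the splits: a balanced tree with the same leaves gains nothing. For forests, $2d$ trees with Gaussian routing weights and suitable edge lengths attain $n^{-2/(d+4)}$, the best rate available to nonnegative weights. At least $d/7$ trees are necessary for this rate, whereas leaf weights require a number of trees that grows polynomially with $n$.

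## 1 Introduction

We study decisions that are made after observing features related to an uncertain outcome. A plant manager, for example, may reserve capacity after seeing orders and prices, using past demands as scenarios. A decision tree offers a simple way to determine which past observations resemble the present one.

Let $X\in[0,1]^d$ denote the features, $\xi$ the uncertain parameters, and $c(z,\xi)$ the cost of a decision $z\in\mathcal Z$. Given observations $(X_i,\xi_i)_{i=1}^n$, weighted sample average approximation (SAA) replaces

$$
F(z\mid x)=\mathbb E[c(z,\xi)\mid X=x]
\qquad\text{by}\qquad
\widehat F_n(z\mid x)=\sum_{i=1}^n w_i(x)\,c(z,\xi_i),
$$

where the weights are nonnegative and sum to one. Conventional tree weights are uniform on the leaf containing $x$ (Bertsimas and Kallus, 2020). Otero and Demeulemeester (2026) instead apply a kernel to the number of edges between the leaves of $x$ and $X_i$. They prove consistency under conditions on tree growth. In their experiments, these routing weights improve individual trees but make little difference to forests of 200 trees.

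In this paper, we ask what the routing distance adds to the partition. A Euclidean kernel converges faster than a histogram because its weights are centered at $x$, so the first-order bias cancels. The routing distance uses only the combinatorial structure of the tree. In how many directions can it produce such a cancellation?

Our main contribution is to show that the answer for one axis-aligned tree is exactly one direction. The number of scenarios needed for accuracy $\varepsilon$ then falls from $\varepsilon^{-(d+2)}$ to $\varepsilon^{-(d+3/2)}$, and this exponent is optimal. We also show that (i) the balanced construction for which consistency was previously established does not obtain this gain, and (ii) a number of routing trees linear in $d$ is necessary and sufficient to match the Euclidean kernel.

### 1.1 Related work

The closest work is Otero and Demeulemeester (2026), whose weights and sampling framework we adopt. They give no convergence rate for routing weights. Earlier, Englund and Verikas (2012) used the number of branches between leaves to define a forest proximity. Mahler (2026) embeds weighted path distances in a feature space and bounds the risk of linear predictors in that space. Hierarchical shrinkage also shares information between leaves (Agarwal et al., 2022). We are not aware of previous optimal rates, or lower bounds, for averaging with respect to the routing distance.

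A separate literature explains how forests reduce bias. Averaged shifted histograms (Scott, 1985) are an early example of the mechanism. Arlot and Genuer (2014), Mourtada et al. (2020), and O'Reilly and Tran (2024) show that random forests can attain the second-order rate of Stone (1980) in settings where their individual trees attain only first-order rates. These guarantees use a number of trees that grows polynomially with $n$. Our forest has a fixed number of trees.

Soft splits (Linero and Yang, 2018) and Euclidean smoothing of a fitted forest (Liu et al., 2025) use the coordinates of $x$ directly. The weights studied here see each feature vector only through its leaf.

Section 2 defines the weights, Section 3 states the results, and Section 4 concludes. The appendices contain the formal assumptions, the forest construction, and all proofs.

## 2 Routing-weighted contextual SAA

A *tree* is a finite recursive binary partition of $[0,1]^d$. It is *axis-aligned* if every split compares one feature with a threshold. A split is *idle* if one of its children has an empty region, so that it only lengthens an edge. All our lower bounds allow idle splits. Among the upper bounds, only Theorem 3.5 uses them.

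The routing distance $\rho(x,x')$ is the number of edges between the leaves of $x$ and $x'$. For a kernel $K$ and a bandwidth $h$, the *routing weights* are

$$
w_i(x)=\frac{K(\rho(x,X_i)/h)}{\sum_{l=1}^nK(\rho(x,X_l)/h)}.
$$

The *leaf weights* are uniform over the observations in the leaf of $x$. In both cases, we set $w_i=1/n$ if the denominator vanishes. A forest of $B$ trees averages the $B$ normalized weight vectors with equal coefficients.

We call $K\geq0$ *admissible* if it is bounded away from zero near the origin and $K(u)\leq Ce^{-u^2/2}$ for some $C$. The Gaussian kernel $e^{-u^2/2}$ and the uniform and triangular kernels are admissible.

Our single-tree lower bounds cover a larger class of weights. Rank the observations by $\rho(x,X_i)$, breaking ties by index. Weights are *routing-monotone* if they are nonincreasing in this ranking and depend on $x$ only through its leaf. This class contains leaf weights, nearest-neighbor weights under $\rho$, and every nonincreasing kernel, even with a separate bandwidth for each leaf.

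Table 1 summarizes the results for the error criterion defined in the next section.

**Table 1.** Best attainable rates.

| Construction | Rate | Reference |
|---|---|---|
| Leaf weights, fixed number of axis-aligned trees | $n^{-1/(d+2)}$ | Histogram rate; Proposition 3.7 |
| Routing weights, one axis-aligned tree | $n^{-2/(2d+3)}$, up to a logarithm | Theorems 3.2 and 3.3 |
| Routing weights, $2d$ axis-aligned trees | $n^{-2/(d+4)}$ | Theorem 3.5 |
| Any nonnegative weights computed from the features | $n^{-2/(d+4)}$ | Kernel rate; Lemma A.2 |

## 3 Statistical guarantees

The trees may depend on an independent fitting sample of any size, and we condition on them throughout. The weights may depend on the SAA features but not on the SAA outcomes. Fix $\kappa\in(0,1/4]$ and let $Q=[\kappa,1-\kappa]^d$, which excludes the usual boundary effects. We study

$$
\mathcal E(x)=\sup_{z\in\mathcal Z}\bigl|\widehat F_n(z\mid x)-F(z\mid x)\bigr|,
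\qquad
\mathcal R_n=\sup_{x\in Q}\mathbb E\,\mathcal E(x).
$$

The regret of a minimizer of $\widehat F_n(\cdot\mid x)$ is at most $2\mathcal E(x)$.

For the upper bounds, we assume that the costs are Lipschitz in the decision with sub-Gaussian fluctuations, that $F(z\mid\cdot)$ has a Lipschitz gradient, and that $X$ has a positive Lipschitz density. Appendix A.1 states these conditions as Assumptions 1–3.

All lower bounds hold for one fixed instance that satisfies these assumptions. In this *tracking problem*, $X$ is uniform and

$$
\xi=g(X)+\zeta e_1,\qquad g(x)=(x,\|x\|^2)\in\mathbb R^{d+1},\qquad c(z,\xi)=\|z-\xi\|^2 .
$$

Here, $\zeta$ is an independent random sign, $e_1$ is the first coordinate vector, and $\mathcal Z$ is a closed ball about the origin that contains the support of $\xi$. Because the instance is fixed, no procedure for learning the tree can avoid the lower bounds.

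We write $\lesssim$, $\gtrsim$, and $\asymp$ for comparisons that hold for all large $n$, up to constants independent of $n$, $x$, and the trees. All norms are Euclidean.

### 3.1 The role of centered weights

Good weights must be centered at $x$, concentrated near $x$, and spread over many scenarios. We combine the three requirements in

$$
D(x)=\max\Bigl\{\Bigl\|\sum_iw_i(x)(X_i-x)\Bigr\|,\ \sum_iw_i(x)\|X_i-x\|^2,\ \|w(x)\|\Bigr\}.
$$

The last term is the inverse square root of the effective sample size. In particular, $D(x)\geq n^{-1/2}$.

**Proposition 3.1 (Reduction to the weights).** *Condition on the SAA features. Under Assumptions 1–3, $\mathbb E\,\mathcal E(x)\lesssim D(x)$. In the tracking problem, $\mathbb E\,\mathcal E(x)\asymp D(x)$ and the expected regret is of order $D(x)^2$.*

Our upper bounds control $\mathbb ED(x)^2$, and our lower bounds control $\mathbb ED(x)$. Each rate below therefore also holds, squared, for the worst-case expected regret in the tracking problem.

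### 3.2 Routing weights from a single tree

The *comb* of resolution $m$ partitions $[0,1]^d$ into $m^d$ equal cubes. It first splits the first $d-1$ features, in any order, to obtain $m^{d-1}$ columns. Within each column, it then splits the last feature at $1/m,2/m,\ldots,(m-1)/m$, in this order. Along a column, the routing distance behaves like the distance on a line.

**Theorem 3.2 (Rate of the comb).** *Under Assumptions 1–3, let $m\asymp n^{2/(2d+3)}$ and $h=\sqrt m$. For every admissible kernel, the routing weights of the comb satisfy*

$$
\mathcal R_n\lesssim n^{-2/(2d+3)}.
$$

The comb averages over a tube with $d-1$ sides of order $1/m$ and one side of order $1/\sqrt m$. The next result shows that a second long side cannot be obtained at all contexts.

**Theorem 3.3 (Lower bound for every axis-aligned tree).** *In the tracking problem, routing-monotone weights on any axis-aligned tree satisfy*

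$$
\mathcal R_n\gtrsim\bigl(n\log^{d-1}n\bigr)^{-2/(2d+3)}.
$$

The proof rests on the fact that all contexts in a node rank the observations outside that node in the same order. As a result, outside observations can help to center the weights only near $O(\log n)$ locations. Every accurate tree has a node whose box has a long edge crossing $Q$. At most points of this edge, weights that are centered and nearly confined to the box must lie in a thin tube.

The gain in Theorem 3.2 disappears for balanced trees.

**Proposition 3.4 (Trees of constant depth).** *Fix $\theta\in(\kappa,1/2]$. Suppose that all leaves of an axis-aligned tree have the same depth, and that the first $d$ splits on some path use each feature once, at thresholds in $[\theta,1-\theta]$. In the tracking problem, routing-monotone weights then satisfy $\mathcal R_n\gtrsim n^{-1/(d+2)}$.*

This covers the sufficient construction of Otero and Demeulemeester (2026, Appendix C.3) whenever $\kappa$ is smaller than its balance parameter. It also covers the tree that cycles through the features and splits at midpoints. When $m$ is a power of two, that tree can be grown to have exactly the same leaves as the comb.

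### 3.3 Routing weights from a forest

Averaging $d$ combs with different long directions does not improve the rate, since each comb keeps its first-order bias in the other $d-1$ directions. To remove this bias, we use trees that overcorrect in their own direction. The size of the correction is encoded in the depth of each leaf.

**Theorem 3.5 (A fixed number of trees attains the kernel rate).** *There is a forest of $2d$ axis-aligned trees of depth $O(n^{3/(d+4)})$, together with a bandwidth, whose Gaussian routing weights satisfy*

$$
\mathcal R_n\lesssim n^{-2/(d+4)}
$$

*under Assumptions 1–3. The forest and the bandwidth depend only on $n$ and $d$.*

The construction uses idle splits. These can be replaced by splits that cut off slivers of total volume at most $n^{-2}$. With probability at least $1-1/n$, no observation falls in a sliver, so the bound still holds at every context of $Q$ outside the slivers.

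The number of trees has the correct order in $d$, even if arbitrary measurable splits are allowed.

**Theorem 3.6 (A linear number of trees is necessary).** *Fix $\gamma>0$ and $B<d/7$. In the tracking problem, the Gaussian routing weights of any forest of $B$ trees of depth at most $n^\gamma$, with any bandwidth for each tree, satisfy*

$$
\mathcal R_n\gtrsim\bigl(n\log^4n\bigr)^{-2/(d-3+d/B)}.
$$

Since $d-3+d/B>d+4$, this rate is polynomially slower than that of Theorem 3.5.

For comparison, we record the corresponding bound for leaf weights. It reflects the familiar first-order bias of a finite average of shifted histograms (Scott, 1985).

**Proposition 3.7 (Leaf forests).** *In the tracking problem, the leaf weights of any forest of $B\leq\sqrt n$ axis-aligned trees satisfy $\mathcal R_n\gtrsim(nB^d)^{-1/(d+2)}$, with a constant independent of $B$. The rate $n^{-2/(d+4)}$ therefore requires $B\gtrsim n^{1/(d+4)}$.*

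## 4 Conclusions

Routing-path weights can improve the rate of convergence of contextual SAA. One axis-aligned tree can cancel the first-order bias in one direction, which gives the exponent $2/(2d+3)$. The smallest Gaussian routing forest of polynomial depth that matches the Euclidean kernel has between $d/7$ and $2d$ trees. Large leaf forests can also reach that rate, which is compatible with the reported similarity of the two weightings in forests with many trees.

Our upper bounds concern designed trees, and we do not claim them for CART. The constants in Theorem 3.5 are very large, so that result is an existence statement. Theorem 3.3 leaves a logarithmic gap for $d\geq2$ and concerns the worst context in $Q$. The optimal single-tree rates for oblique splits, and for errors averaged over contexts, remain open. The comb also suggests studying the order of the splits as a design choice, separately from the partition.

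## Appendix A. Assumptions and general bounds

We write $w_i=w_i(x)$ when $x$ is fixed. The constant $C$ may change from line to line.

### A.1 Assumptions

**Assumption 1 (Sampling).** The pairs $(X_i,\xi_i)$ are i.i.d. and independent of the trees. The weights do not depend on the outcomes or on the decision.

**Assumption 2 (Costs).** The set $\mathcal Z\subset\mathbb R^{d_z}$ is nonempty and compact, and $c(\cdot,\xi)$ is Lipschitz uniformly in $\xi$. Given $X$, the variable $c(z,\xi)-F(z\mid X)$ is sub-Gaussian, with a variance proxy bounded uniformly in $z$ and $X$.

**Assumption 3 (Smoothness).** The gradient $\nabla_xF(z\mid x)$ is bounded and Lipschitz in $x$, uniformly in $z$. The density $f$ of $X$ is Lipschitz and bounded away from zero on $[0,1]^d$.

### A.2 Proof of Proposition 3.1

*The upper bound.* By Taylor's formula,

$$
\sup_z\Bigl|\sum_iw_iF(z\mid X_i)-F(z\mid x)\Bigr|\lesssim D(x).
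$$

The remaining term is $W(z)=\sum_iw_i[c(z,\xi_i)-F(z\mid X_i)]$. By Hoeffding's inequality and the Lipschitz condition, $W(z)-W(z')$ is sub-Gaussian with parameter $C\|w\|\|z-z'\|$. For a fixed $z_0$, Dudley's inequality (Vershynin, 2018, Section 8.1) gives

$$
\mathbb E\sup_z|W(z)-W(z_0)|\lesssim\|w\|\int_0^\infty\sqrt{\log\mathcal N_{\mathcal Z}(\eta)}\,d\eta,
$$

where $\mathcal N_{\mathcal Z}$ is the covering number. The integral is finite, and $\mathbb E|W(z_0)|\lesssim\|w\|$.

*The tracking problem.* Put $b=\sum_iw_ig(X_i)-g(x)$ and $v=b+e_1\sum_iw_i\zeta_i$. The identity

$$
\sum_iw_i\|X_i\|^2-\|x\|^2=\sum_iw_i\|X_i-x\|^2+2x^\top\sum_iw_i(X_i-x)
$$

shows that $\max\{\|b\|,\|w\|\}\asymp D(x)$.

The difference $\widehat F_n-F$ equals $-2z^\top v$ plus a term independent of $z$. Since $\mathcal Z$ contains the unit ball, $\mathcal E(x)\geq2\|v\|$. Jensen's inequality gives $\mathbb E\|v\|\geq\|b\|$. Symmetry and Khintchine's inequality give $\mathbb E\|v\|\geq\mathbb E|\sum_iw_i\zeta_i|\gtrsim\|w\|$.

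Finally, the SAA minimizer is $\sum_iw_i\xi_i$. Its regret is $\|v\|^2$, which has expectation $\|b\|^2+\|w\|^2$. ∎

### A.3 Two auxiliary results

The first lemma reduces the upper bounds to integrals against Lebesgue measure.

**Lemma A.1.** *Let $k:[0,1]^d\to[0,1]$, $V=\int k$, and $\bar y=V^{-1}\int yk(y)\,dy$. Suppose that Assumption 3 holds and*

$$
\int k(y)\|y-x\|^2dy\lesssim\varepsilon V,\qquad nV\gtrsim\varepsilon^{-2}.
$$

*For weights $w_i\propto k(X_i)$, each of $\|\sum_iw_iX_i-\bar y\|$, $\sum_iw_i\|X_i-x\|^2$, and $\|w\|$ has second moment $O(\varepsilon^2)$.*

*Proof.* Let $S=\sum_ik(X_i)$ and $s=\mathbb ES\asymp nV$. Since $\operatorname{Var}S\leq s$, we have $\mathbb P(S<s/2)\leq4/s\lesssim\varepsilon^2$. The three quantities are bounded, so this event contributes $O(\varepsilon^2)$. On its complement, $\|w\|^2\leq1/S\lesssim\varepsilon^2$.

If $\psi$ is bounded and $\|\int k\psi f\|\lesssim\varepsilon V$, then

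$$
\mathbb E\Bigl\|\sum_ik(X_i)\psi(X_i)\Bigr\|^2\lesssim\varepsilon^2s^2+s\lesssim\varepsilon^2s^2 .
$$

This applies to $\psi(y)=\|y-x\|^2$ because $f$ is bounded. It also applies to $\psi(y)=y-\bar y$, because

$$
\Bigl\|\int k\psi f\Bigr\|=\Bigl\|\int k\psi\,(f-f(\bar y))\Bigr\|\lesssim\int k\|y-\bar y\|^2\leq\int k\|y-x\|^2 .
$$

Dividing by $S\geq s/2$ completes the proof. ∎

The second lemma converts concentration of the weights into a lower bound.

**Lemma A.2.** *Let $X$ be uniform, and fix $x$ and a set $T$. Suppose that, with probability at least $1/2$, both $D(x)\leq4\varepsilon$ and $\sum_{i:X_i\in T}w_i\geq1/2$. Then $n\varepsilon^2\operatorname{vol}(T)\geq1/256$.*

*Proof.* With probability at least $3/4$, the set $T$ contains at most $4n\operatorname{vol}(T)$ observations. On the intersection of the two events, the Cauchy–Schwarz inequality gives $1/4\leq4n\operatorname{vol}(T)\cdot16\varepsilon^2$. ∎

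In every lower-bound proof below, we set $\varepsilon=\sup_{x\in Q}\mathbb ED(x)$. Then $\mathcal R_n\asymp\varepsilon$, and $\mathbb P\{D(x)\leq4\varepsilon\}\geq3/4$ for each $x\in Q$. Taking $T$ to be the ball of radius $\sqrt{8\varepsilon}$ about $x$ gives $\mathcal R_n\gtrsim n^{-2/(d+4)}$ for all weights satisfying Assumption 1.

## Appendix B. Proofs for a single tree

### B.1 Proof of Theorem 3.2

Normalize $K$ so that $K\leq1$, and let $k(y)=K(\rho(x,y)/h)$. Suppose that $x\in Q$ lies in the $p$-th cube of its column, and put $R=\lfloor\kappa m/2\rfloor$.

For large $m$ and $1\leq|l|\leq R$, cube $p+l$ of this column is at routing distance $|l|+2$ from $x$. Apart from these cubes and cube $p$, every leaf is at distance greater than $R$. For other columns, this holds because the path first climbs $p\geq\kappa m$ edges. On all these remaining leaves, $k\leq Ce^{-R^2/(2m)}$, which is exponentially small in $m$.

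Admissibility and $h=\sqrt m$ give

$$
V\gtrsim m^{1/2-d},\qquad
\int k(y)\|y-x\|^2dy\lesssim m^{-d-2}\sum_{l\in\mathbb Z}(1+l^2)e^{-l^2/(2m)}\lesssim V/m .
$$

On the cubes with $|l|\leq R$, the function $k$ is symmetric about the center of cube $p$. Hence $\|\bar y-x\|\lesssim1/m$. Since $nV\gtrsim m^2$, Lemma A.1 gives $\mathbb ED(x)^2\lesssim m^{-2}$. Proposition 3.1 completes the proof. ∎

### B.2 Observations outside a node

Let $A$ be the box of a node. For $x\in A$ and $X_i\notin A$, the path between their leaves passes through this node. The ranking $X_{(1)},X_{(2)},\ldots$ of the observations outside $A$ is therefore the same for every $x\in A$. Define

$$
\sigma_k(x)^2=\frac1k\sum_{l\leq k}\|X_{(l)}-x\|^2,\qquad\sigma(x)=\min_k\sigma_k(x),
$$

with $\sigma=\infty$ if no observation lies outside $A$. Let $J=1+\lfloor\log_2n\rfloor$.

**Lemma B.1.** *Let the weights be routing-monotone.*

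*(a) There is a set $\mathcal C$ of at most $J$ points, depending on $A$ and the sample, such that $\sigma(x)\geq\operatorname{dist}(x,\mathcal C)/\sqrt2$ for all $x\in A$.*

*(b) If $x\in A$ and $x_j$ is within $1/n$ of an endpoint of the $j$-th side of $A$, then*

$$
\sum_iw_i|X_{ij}-x_j|\leq\Bigl(3+\frac2{\sigma(x)}\Bigr)D(x).
$$

*Proof.* (a) Let $\mathcal C$ consist of the averages of the first $2^p$ outside observations, for $p=0,1,\ldots$. If $2^p\leq k<2^{p+1}$, then $\sigma_k^2\geq\sigma_{2^p}^2/2\geq\operatorname{dist}(x,\mathcal C)^2/2$.

(b) Set $\alpha_k=k(w_{(k)}-w_{(k+1)})\geq0$, where the weight after the last outside observation is zero. Summation by parts and the Cauchy–Schwarz inequality give

$$
\sum_{i:X_i\notin A}w_i\|X_i-x\|
\leq\sum_k\alpha_k\sigma_k
\leq\frac1\sigma\sum_k\alpha_k\sigma_k^2
=\frac1\sigma\sum_{i:X_i\notin A}w_i\|X_i-x\|^2
\leq\frac{D(x)}\sigma .
$$

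Choose the sign in $u_i=\pm(X_{ij}-x_j)$ so that $u_i\geq-1/n$ whenever $X_i\in A$. Then $|u_i|\leq u_i+2/n$ inside $A$, and $|u_i|\leq u_i+2\|X_i-x\|$ outside $A$. Taking the weighted sum and using $1/n\leq D(x)$ proves the claim. ∎

### B.3 Proof of Theorem 3.3

*Finding a long edge.* Let $I=(3/8,5/8)$, and follow the nodes containing $x^0=(1/2,\ldots,1/2)$ from the root. Call a coordinate *cut* at a node if the corresponding side has an endpoint in $I$. An uncut side contains $I$. A cut coordinate remains cut, and each split cuts at most one new coordinate.

Suppose that the leaf of $x^0$ has an uncut coordinate. It then contains two points $x,x'\in Q$ at distance $1/5$. They have the same weights, so $D(x)+D(x')\geq1/5$ and the theorem follows.

Otherwise, let $A$ be the first node with $d-1$ cut coordinates, which we may take to be $1,\ldots,d-1$. For $j<d$, choose $y_j\in I$ in the $j$-th side of $A$, within $1/n$ of an endpoint. Then

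$$
x(s)=(y_1,\ldots,y_{d-1},s)\in A\cap Q\qquad\text{for all }s\in I.
$$

*Selecting a context.* For every sample, the values of $s$ with $\operatorname{dist}(x(s),\mathcal C)<1/(32J)$ occupy at most a quarter of $I$. By Fubini's theorem and Lemma B.1(a), some deterministic $x=x(s)$ satisfies $\sigma(x)\geq1/(32\sqrt2J)$ with probability at least $3/4$. With probability at least $1/2$, we also have $D(x)\leq4\varepsilon$. On this event, Lemma B.1(b) gives

$$
\sum_iw_i|X_{ij}-x_j|\lesssim J\varepsilon\quad(j<d),
\qquad
\sum_iw_i|X_{id}-x_d|^2\leq4\varepsilon .
$$

*Counting the scenarios.* By Markov's inequality, at least half of the weight lies in the box $T$ centered at $x$ with $d-1$ sides of length $CJ\varepsilon$ and one side of length $8\sqrt\varepsilon$. Lemma A.2 yields $nJ^{d-1}\varepsilon^{d+3/2}\gtrsim1$, which is the stated bound. ∎

### B.4 Proof of Proposition 3.4

Let $A$ be the node reached after the $d$ specified splits. Choose $x\in A\cap Q$ within $1/n$ of each of the $d$ thresholds. The complement of $A$ consists of $d$ sibling boxes, each of volume at least $\theta^d$. Since all leaves have the same depth, $\rho(x,\cdot)$ is constant on each sibling box.

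Condition on which of these $d+1$ boxes contains each observation. This fixes the outside ranking. The outside observations remain independent, and each lies within distance $\eta$ of $x$ with probability at most $(2\eta/\theta)^d$. Choose $\eta$ so that this bound equals $1/100$.

The probability that, for some $k$, at least half of the first $k$ outside observations lie within distance $\eta$ of $x$ is at most $\sum_{k\geq1}2^k100^{-k/2}=1/4$. Thus $\sigma(x)\geq\eta/\sqrt2$ with probability at least $3/4$. Lemma B.1(b) applies to all $d$ coordinates. Lemma A.2, with a cube of side $C\varepsilon$, then gives $n\varepsilon^{d+2}\gtrsim1$. ∎

## Appendix C. Proofs for forests

### C.1 Construction and proof of Theorem 3.5

Let $K(u)=e^{-u^2/2}$, $m=\lfloor n^{1/(d+4)}\rfloor$, and $M=4(d+16)$. We work in the rescaled coordinates $u=mx$.

*A one-dimensional block.* Partition $(0,2M]$ into the following pieces, each with a depth $\lambda$. The constant $\tau\geq2$ is chosen below.

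| Piece | Location | Depth $\lambda$ |
|---|---|---|
| Light anchor | $(0,1]$ | $\tau$ |
| Heavy anchor | $(2M-15,2M]$ | $\tau+\tau^{-2}$ |
| Active pieces, $p=1,\ldots,Mm$ | Intervals of length $1/m$ partitioning $(M/2,3M/2]$ | $t_p\in[2\tau,\tau^3]$ |
| Other pieces | The remaining unit intervals | $2\tau$ |

All pieces that are not active are called *passive*. Define $k^*(u,v)=K(\lambda(u)+\lambda(v))$, except that $k^*(u,v)=1$ when $u$ and $v$ lie in the same passive piece. The displacement of the weighted mean is

$$
\beta(u)=\frac{\int_0^{2M}v\,k^*(u,v)\,dv}{\int_0^{2M}k^*(u,v)\,dv}-u .
$$

The following limits as $\tau\to\infty$ are uniform in $m$ and in the active depths.

If $u$ is passive, its own piece has length at least one and kernel value one. All other kernel values are at most $K(2\tau)$. The weighted mean therefore tends to the midpoint of the piece containing $u$.

If $u$ is active with depth $t$, divide all kernel values by $K(t+\tau)$, the value on the light anchor. Outside the two anchors, the ratio is at most $e^{-3\tau^2/2}$. On the heavy anchor, it equals

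$$
\exp\{-(t+\tau)\tau^{-2}-\tau^{-4}/2\}.
$$

This tends to one for $t=2\tau$ and to zero for $t=\tau^3$. The weighted mean tends to $15M/8-7$ in the first case and to $1/2$ in the second.

Since $M\geq68$, we can fix $\tau$, depending only on $d$, such that

$$
\begin{aligned}
|\beta(u)|&\leq8 &&\text{if $u$ is passive},\\
\beta(u)&\geq M/4 &&\text{if $u$ is active with depth }2\tau,\\
\beta(u)&\leq-M/4 &&\text{if $u$ is active with depth }\tau^3 .
\end{aligned}
\tag{1}
$$

*Choosing the depths.* Extend $\beta$ with period $2M$. Let $r(u)=u-\lceil u\rceil+1/2$ be the offset of $u$ from the center of its unit interval, and set

$$
\Phi(u)=\beta(u)+\beta(u-M)-(2d-2)\,r(u).
$$

This function has period $M$. Let $u_p$ be the midpoint of active piece $p$. The point $u_p-M$ is passive modulo $2M$, so the last two terms of $\Phi(u_p)$ total at most $d+7<M/4$ in absolute value. By (1), $\Phi(u_p)$ is positive when $t_p=2\tau$ and negative when $t_p=\tau^3$, whatever the other depths. It is also continuous in the vector of depths.

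The Poincaré–Miranda theorem (Kulpa, 1997) states that a continuous map from a box in $\mathbb R^q$ to $\mathbb R^q$ has a zero if, for each $p$, its $p$-th component has opposite signs on the two faces normal to coordinate $p$. We may thus choose the depths so that $\Phi(u_p)=0$ for all $p$.

On each active piece, both weighted means and $\lceil u\rceil$ are constant, so $\Phi$ has slope $-2d$. The active pieces cover one period. Hence

$$
|\Phi(u)|\leq d/m\qquad\text{for all }u. \tag{2}
$$

*Building the trees.* Take $h=m^2$. For $j\in\{1,\ldots,d\}$ and $b\in\{0,1\}$, tree $(j,b)$ first divides $[0,m]^d$ into cells. It splits coordinate $j$ at the points of $bM+2M\mathbb Z$ and every other coordinate at the integers. Insert $m^3$ idle splits above each cell. Cells truncated by the boundary are left as leaves; they do not meet $Q$ for large $m$.

Split each remaining cell along coordinate $j$ into translates of the pieces above, using a balanced tree of depth $O(\log m)$. Then add idle splits until each piece lies $\lceil h\lambda\rceil$ edges below its cell. The total depth is $O(m^3)$.

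Two distinct pieces of one cell are at distance $h(\lambda+\lambda')+O(\log m)$. Within a cell, the routing kernel therefore differs from $k^*$ by $O(1/m)$, except on the piece of the query when that piece is active. That piece has length $1/m$. Between cells, the kernel is at most $e^{-2m^2}$.

Let $\bar y_{j,b}$ be the mean in Lemma A.1 for tree $(j,b)$ at $x\in Q$. Since $k^*\geq K(2\tau^3)$, a positive constant, the vector $m(\bar y_{j,b}-x)$ has coordinates

$$
\beta(mx_j-bM)+O(1/m)\ \text{ in position }j,
\qquad
-r(mx_l)+O(1/m)\ \text{ in position }l\neq j.
$$

*Averaging the trees.* The average of these $2d$ vectors has $j$-th coordinate $\Phi(mx_j)/(2d)+O(1/m)$. By (2),

$$
\Bigl\|\frac1{2d}\sum_{j,b}\bar y_{j,b}-x\Bigr\|\lesssim m^{-2}.
$$

For each tree, $V\asymp m^{-d}$, $\int k\|y-x\|^2\lesssim m^{-2}V$, and $nV\gtrsim m^4$. Applying Lemma A.1 with $\varepsilon=m^{-2}$ to each tree, followed by the triangle inequality, gives $\mathbb ED(x)^2\lesssim m^{-4}$ for the forest. Proposition 3.1 completes the proof. ∎

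### C.2 Proof of Theorem 3.6

Put $\delta=\sqrt\varepsilon$. We may assume that $\delta$ is below a small constant. Let $G=\{x\in Q:D(x)\leq4\varepsilon\}$. By Fubini's theorem, we can fix a sample for which $\operatorname{vol}(G)\geq\frac34\operatorname{vol}(Q)$. The rest of the argument is deterministic.

*Covering the weights of one tree.* We claim that, for each tree, the contexts can be divided into at most $N=Cn\delta^{-3}\log^4n$ classes such that

$$
\bigl\|\sqrt{w(x)}-\sqrt{w(x')}\bigr\|\lesssim\delta \tag{3}
$$

within each class. Here, $w$ denotes the weights of that tree, and square roots are taken componentwise.

If all observations share one leaf, a single class suffices. Otherwise, the subtree spanned by the occupied leaves consists of at most $2n$ paths between consecutive branch points or leaves. Assign $x$ to a path containing the vertex of this subtree nearest to the leaf of $x$.

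This path separates the observations into two groups. Within either group,

$$
\rho(x,X_i)=a+s_i,
$$

where $a\in\{0,\ldots,\lfloor2n^\gamma\rfloor\}$ is the distance from $x$ to the group. The numbers $s_i\geq0$ depend only on the path, and their minimum is zero.

The square roots of the weights in this group are proportional to $y_i(a)=e^{-E_i/2}$, where $E_i=(2as_i+s_i^2)/(2h^2)$. Note that $\|y(a)\|\geq1$. If $a\leq a'\leq(1+\eta)a$, then $|y_i(a)-y_i(a')|\leq\eta E_iy_i(a)/2$. Separating the indices with $E_i\leq2\log n$ from the others gives

$$
\sum_iE_i^2e^{-E_i}\leq8\|y(a)\|^2\log^2n .
$$

With $\eta=\delta/\log n$, the normalized vectors $y(a)/\|y(a)\|$ and $y(a')/\|y(a')\|$ therefore differ by $O(\delta)$. A geometric grid divides the values of $a$ into $O(\delta^{-1}\log^2n)$ such ranges, with $a=0$ treated separately.

The total weights of the two groups are $\cos^2\varphi$ and $\sin^2\varphi$ for some $\varphi\in[0,\pi/2]$. Classify $x$ by its path, the ranges of its two distances, and an interval of length $\delta$ containing $\varphi$. This proves the claim.

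*Locating the classes.* Let $x,x'\in G$ belong to one class of a tree, with weight vectors $w,w'$. Each vector has second moment at most $4B\delta^2$ about its own context. It therefore places at least $3/4$ of its mass within distance $4\sqrt B\delta$ of that context. By (3), the total variation distance between $w$ and $w'$ is less than $1/2$, so the two balls intersect. Hence $\|x-x'\|\lesssim\delta$.

The Cauchy–Schwarz inequality now gives

$$
\Bigl\|\sum_i(w_i-w_i')X_i\Bigr\|
\leq\bigl\|\sqrt w-\sqrt{w'}\bigr\|\Bigl(2\sum_i(w_i+w_i')\|X_i-x\|^2\Bigr)^{1/2}
\lesssim\delta^2 .
$$

If $x,x'\in G$ share a class in every tree, their forest means thus differ by $O(\delta^2)$. Each forest mean is within $4\delta^2$ of its context, so $\|x-x'\|\lesssim\delta^2$.

*Comparing volumes.* Partition $Q$ into equal cubes $U$ of side comparable to $\delta$. Let $N_U$ count the classes, over all trees, that meet $G\cap U$. Each class meets $G$ in $O(1)$ cubes, so $\sum_UN_U\lesssim N$.

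At least half of the cubes satisfy $\operatorname{vol}(G\cap U)\geq\operatorname{vol}(U)/2$. One of these has $N_U\lesssim N\delta^d$. For this cube, $G\cap U$ is covered by at most $N_U^B$ sets of diameter $O(\delta^2)$. Therefore

$$
\delta^d\lesssim(N\delta^d)^B\delta^{2d}.
$$

Substituting the value of $N$ gives $\delta^{d-3+d/B}\gtrsim1/(n\log^4n)$. ∎

### C.3 Proof of Proposition 3.7

Since $B\leq\sqrt n$, we have $1/B\geq(nB^d)^{-1/(d+2)}$. We may therefore assume that $B\varepsilon$ is below a small constant.

Let $\mu_b(x)$ be the center of the leaf of $x$ in tree $b$, and let $\pi_b(x)$ be the probability that this leaf contains no observation. If its volume exceeds $1/2$, then $\pi_b(x)\leq2^{-n}$. Otherwise, conditional on the leaf being unoccupied, the equal weights have an expected second moment about $x$ that is bounded away from zero. Thus $B^{-1}\sum_b\pi_b(x)\lesssim\varepsilon$ on $Q$, and consequently

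$$
\Bigl\|\frac1B\sum_b\mu_b(x)-x\Bigr\|\lesssim\varepsilon\qquad\text{for all }x\in Q. \tag{4}
$$

Consider the leaf of $x^0=(1/2,\ldots,1/2)$ in one tree, and let $\ell$ be the length of its $j$-th side. This leaf is occupied with probability at least $1/2$, so the second-moment bound gives $\ell^2/24\leq B\varepsilon$. The closure of the leaf therefore lies in the interior of $Q$.

Along the line through $x^0$ in direction $j$, the $j$-th coordinate of every $\mu_b$ is nondecreasing. For the selected tree, it jumps by at least $\ell/2$ when the line leaves the leaf. Applying (4) on both sides of the jump gives $\ell\lesssim B\varepsilon$.

All leaves containing $x^0$ thus lie in a cube $T$ of side $CB\varepsilon$. By Markov's inequality, at least half of them are occupied with probability at least $3/4$. Lemma A.2 gives $n\varepsilon^2(B\varepsilon)^d\gtrsim1$. ∎
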